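# A Short Proof of Rapid Infeasibility Detection for a Primal-Dual Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Armand and Tran (J Optim Theory Appl 181:197–215, 2019) proved that their augmented Lagrangian algorithm can converge quadratically to an infeasible stationary point, eventually without inner iterations. We give a short, self-contained proof of their theorem, based on a single Taylor estimate of the residual after a Newton step. The hypotheses are theirs: the primal-dual iterates converge, the second derivatives are locally Lipschitz, the Hessian of the infeasibility measure is positive definite at the limit, regularization is used only to correct the inertia, and the feasibility parameter and the inner tolerance are suitably chosen. The proof also shows that the inner iterations cease under weaker conditions on these last two parameters.

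**Keywords** Nonlinear optimization · Augmented Lagrangian method · Infeasibility detection · Newton's method

## 1 Introduction

A nonlinear optimization solver that fails to reach a feasible point should at least identify quickly a stationary point of the constraint violation. Byrd et al. [1] obtained fast local convergence to such a point for a sequential quadratic programming method. Further results of this kind are due to Burke et al. [2] for the same class of methods, and to Dai et al. [3] for an interior point method.

For augmented Lagrangian methods, Armand and Tran [4] modified the algorithm of Armand and Omheni [5] by multiplying the objective by a *feasibility parameter*. Their main result [4, Theorem 5.1] concerns iterates that converge to an infeasible stationary point satisfying second-order sufficient conditions. It states that a suitable update of this parameter gives any prescribed order of convergence up to two, and that a suitable inner tolerance eventually makes the inner iterations unnecessary. Related work includes the thesis [6] and an extension to inequality constraints [7].

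The proof in [4] goes through five lemmas, the first of which relies on a result of [5] about nonmonotone sequences. It treats the Newton matrix as an approximate Jacobian of a limiting system, and bounds the distance from the trial point to the limit. To handle the inner iterations, it converts this distance into a residual and the residual back into a distance. A recurrence on the feasibility parameter then gives the second assertion. This is the simplest earlier proof that we know of; we have not examined the arguments of [6, 7].

We work instead with the residual of the *current* system, for which the trial step is eventually an exact Newton step. The residual after this step is of second order, and the inner iterations can only lower it. Both assertions follow from these two facts. No estimate of the Jacobian error or of the distance from the trial point to the limit is required, nor is the recurrence on the feasibility parameter. The result on nonmonotone sequences is replaced by a passage to the limit in one inequality. Apart from calculus, we use only Sylvester's law of inertia and the continuity of eigenvalues.

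The ingredients are not new. The limiting system, the reason why the penalty parameter stays away from zero, the Schur complement argument and the comparison of residuals in the acceptance test come from [4]. The bound on the residual after a Newton step is classical [8], as is the use of residuals to measure rates of convergence [9]. Gould et al. [10] use such a bound to show that one Newton step meets the inner tolerance of a barrier method. Our contribution is to reduce the theorem of [4] to this bound, which also weakens the hypotheses of its second assertion.

Sections 2 and 3 give the notation and the algorithm. The proof is in Sect. 4, and Sect. 5 concludes.

## 2 Notation

Vectors carry the Euclidean norm and matrices the induced norm. The inertia $\mathrm{In}(M)$ of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. We abbreviate $c(x_k)$ to $c_k$ and $c(x^*)$ to $c^*$, and similarly for other functions. We set $r_+=\max\{r,0\}$.

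For nonnegative sequences, $a_k=O(b_k)$ and $b_k=\Omega(a_k)$ both mean that $a_k\le \kappa b_k$ for some constant $\kappa>0$ and all large $k$. If $a_k=O(b_k)$ and $b_k=O(a_k)$, we write $a_k=\Theta(b_k)$. If $a_k\le\kappa_k b_k$ for large $k$, with $\kappa_k\to0$, we write $a_k=o(b_k)$.

## 3 Algorithm

The problem is

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $g=\nabla f$, and let $A=\nabla c$ be the transposed Jacobian of $c$. An *infeasible stationary point* is a point $x$ with $c(x)\neq0$ and $A(x)c(x)=0$.

Given a feasibility parameter $\rho$, a penalty parameter $\sigma>0$ and a multiplier estimate $\lambda$, the stationary points of $\rho f+\lambda^\top c+\frac1{2\sigma}\|c\|^2$ correspond to the zeros $w=(x,y)\in\mathbb R^{n+m}$ of

$$\Phi(w,\lambda,\rho,\sigma)=\begin{pmatrix}\rho g(x)+A(x)y\\ c(x)+\sigma(\lambda-y)\end{pmatrix}.$$

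We write $\Psi_k$ for the map $w\mapsto\Phi(w,\lambda_k,\rho_k,\sigma_k)$. Its Jacobian $\Psi_k'(w)$ is symmetric. The method of [4] reads as follows, with the termination test omitted since only infinite runs are considered.

**Algorithm 1**

The data are $w_0=(x_0,y_0)$, positive numbers $\rho_0,\sigma_0,\epsilon$, constants $a,\tau\in\,]0,1[$ and $\ell\in\mathbb N$. Start with $\lambda_0=y_0$, $i_0=0$ and `flag = true`. The positive numbers $\zeta_k$ and $\varepsilon_k$ are chosen during the run and tend to zero. For $k=0,1,\dots$:

1. If $\|c_k\|\le\epsilon$, set `flag = false`.

2. If $k=0$ or
$$\|c_k\|\le a\max\{\|c_{i_j}\|:(k-\ell)_+\le j\le k\}+\zeta_k,\tag{1}$$
set $i_{k+1}=k$ and go to Step 4. Otherwise, set $i_{k+1}=i_k$.

3. If `flag = true`, take $\rho_{k+1}\in\,]0,\tau\rho_k]$ and $\sigma_{k+1}=\sigma_k$. If not, take $\sigma_{k+1}\in\,]0,\tau\sigma_k]$ and $\rho_{k+1}=\rho_k$. In both cases, set $\lambda_{k+1}=(\rho_{k+1}/\rho_k)\lambda_k$ and go to Step 5.

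4. Take $\sigma_{k+1}\in\,]0,\sigma_k]$, $\rho_{k+1}=\rho_k$ and $\lambda_{k+1}=y_k$.

5. Form $J_k=\Psi_{k+1}'(w_k)+\theta_k\,\mathrm{diag}(I_n,0)$, where $\theta_k\ge0$ is such that $\mathrm{In}(J_k)=(n,m,0)$, with $\theta_k=0$ whenever this value is admissible. Set $w_k^+=w_k-J_k^{-1}\Psi_{k+1}(w_k)$.

6. If $\|\Psi_{k+1}(w_k^+)\|\le\varepsilon_k$, set $w_{k+1}=w_k^+$. Otherwise, obtain from inner iterations a point $w_{k+1}$ with $\|\Psi_{k+1}(w_{k+1})\|\le\varepsilon_k$.

The priority given to $\theta_k=0$ is not written in the statement of the algorithm in [4]. It is, however, used in the proof of Lemma 5.3 and in the implementation of that paper, and Remark 4.2 below shows that it cannot simply be dropped.

The nature of the inner iterations plays no role. In either branch of Step 6,

$$\|\Psi_{k+1}(w_{k+1})\|\le\min\{\varepsilon_k,\ \|\Psi_{k+1}(w_k^+)\|\}.\tag{2}$$

## 4 Asymptotic Analysis

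We make the three assumptions of [4, Sect. 5].

**Assumption 1** *The sequence $\{w_k\}$ is infinite and has a limit $w^*=(x^*,y^*)$ such that $x^*$ is an infeasible stationary point.*

**Assumption 2** *Near $x^*$, the second derivatives of $f$ and $c$ exist and are Lipschitz continuous.*

**Assumption 3** *The Hessian $C^*=\sum_i c_i(x^*)\nabla^2c_i(x^*)+A^*A^{*\top}$ of $\frac12\|c\|^2$ at $x^*$ is positive definite.*

We first determine how the parameters behave.

**Lemma 4.1** *Under Assumption 1, $\rho_k\to0$, and there are $\sigma>0$ and $\mu\in\mathbb R^m$ such that $\sigma_k=\sigma$ and $\lambda_k=\rho_k\mu$ for all large $k$.*

*Proof* If (1) held infinitely often, the nondecreasing sequence $\{i_k\}$ would tend to infinity. Taking limits in (1) would then give $\|c^*\|\le a\|c^*\|$, which is impossible. So Step 3 is executed for all large $k$, and $\lambda_k/\rho_k$ is eventually a constant vector $\mu$. As $\rho_k\le\rho_0$, the sequence $\{\lambda_k\}$ is bounded.

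By (2), $\sigma_k(y_k-\lambda_k)\to c^*\ne0$, so $\sigma_k$ does not tend to zero. The flag is therefore always `true`: once `false`, it would stay so, and Step 3 would drive $\sigma_k$ to zero. Hence $\sigma_{k+1}=\sigma_k$ and $\rho_{k+1}\le\tau\rho_k$ for all large $k$. □

It follows that, for all large $k$,

$$\Psi_k=F+\rho_kG,\quad\text{where}\quad F(w)=\begin{pmatrix}A(x)y\\ c(x)-\sigma y\end{pmatrix},\quad G(w)=\begin{pmatrix}g(x)\\ \sigma\mu\end{pmatrix}.\tag{3}$$

The vectors $G_k=G(w_k)$ are bounded. Taking limits in (2) gives $F(w^*)=0$, and in particular $y^*=c^*/\sigma$.

The second lemma shows that Step 5 is eventually an exact Newton step, and that $F_k=F(w_k)$ measures the error.

**Lemma 4.2** *Under Assumptions 1–3, $J_k=\Psi'_{k+1}(w_k)$ for all large $k$, $\|J_k^{-1}\|=O(1)$ and $\|F_k\|=\Theta(\|w_k-w^*\|)$.*

*Proof* Since $y^*=c^*/\sigma$, completing the square gives, for $(u,v)\in\mathbb R^{n+m}$,

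$$\begin{pmatrix}u\\v\end{pmatrix}^{\!\top}F'(w^*)\begin{pmatrix}u\\v\end{pmatrix}=\tfrac1\sigma\,u^\top C^*u-\sigma\big\|v-\tfrac1\sigma A^{*\top}u\big\|^2 .$$

By Sylvester's law, $\mathrm{In}(F'(w^*))=(n,m,0)$. By (3), the symmetric matrices $\Psi_{k+1}'(w_k)$ converge to $F'(w^*)$. For large $k$, they thus have the same inertia, so that $\theta_k=0$, and their inverses are bounded. The last claim holds because $F_k=F'(w^*)(w_k-w^*)+o(\|w_k-w^*\|)$ and $F'(w^*)$ is invertible. □

We can now prove the theorem. Assertion (i) and the last sentence of assertion (ii) make up [4, Theorem 5.1].

**Theorem 4.1** *Let Algorithm 1 satisfy Assumptions 1–3, and let $t\in\,]0,2]$.*

(i) *If $\rho_{k+1}=O(\|F_k\|^t)$, then $\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^t)$.*

(ii) *If $\rho_{k+1}=\Omega(\|F_k\|^2)$ and $\rho_k^2=o(\varepsilon_k)$, then $w_{k+1}=w_k^+$ for all large $k$. In particular, this is the case if $\rho_{k+1}=\Theta(\|F_k\|^t)$ and $\varepsilon_k=\Omega(\rho_k^{t'})$ for some $0<t'<t$.*

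*Proof* Let $d_k=w_k^+-w_k$. By (3) and Lemma 4.2, $\|d_k\|=O(\|F_k\|+\rho_{k+1})$, which tends to zero. By Assumption 2, the Jacobians $F'+\rho_{k+1}G'$ share a Lipschitz constant $L$ on a ball centered at $w^*$. For large $k$, this ball contains $w_k$ and $w_k^+$, and $\Psi_{k+1}(w_k)+\Psi_{k+1}'(w_k)d_k=0$. Taylor's formula thus yields

$$\|\Psi_{k+1}(w_k^+)\|\le\tfrac L2\|d_k\|^2=O(\|F_k\|^2+\rho_{k+1}^2).\tag{4}$$

Since $F_{k+1}=\Psi_{k+1}(w_{k+1})-\rho_{k+1}G_{k+1}$, we deduce from (2) and (4) that

$$\|F_{k+1}\|=O(\|F_k\|^2+\rho_{k+1}).\tag{5}$$

Under the hypothesis of (i), (5) gives $\|F_{k+1}\|=O(\|F_k\|^t)$, because $F_k\to0$ and $t\le2$. The conclusion follows from $\|F_k\|=\Theta(\|w_k-w^*\|)$.

Under the hypotheses of (ii), (5) gives $\|F_{k+1}\|=O(\rho_{k+1})$, that is, $\|F_k\|=O(\rho_k)$. Since $\rho_{k+1}\le\rho_k$, (4) becomes

$$\|\Psi_{k+1}(w_k^+)\|=O(\rho_k^2)=o(\varepsilon_k),$$

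so Step 6 eventually accepts $w_k^+$. The particular case holds because $t'<t\le2$, $F_k\to0$ and $\rho_k\to0$. □

*Remark 4.1* In [4], the symbol $O$ denotes a bound valid for every $k$. Assertion (i) also holds in that sense. Its hypothesis then forces $F_k\ne0$, hence $w_k\neq w^*$, for every $k$, and finitely many indices can be absorbed into the constant.

The implementation in [4, Sect. 6] defines $\rho_{k+1}$ as a minimum of several terms, which does not directly provide the lower bound required in (ii). Its tolerance is

$$\varepsilon_k=0.9\max\{\|\Psi_i(w_i)\|:(k-4)_+\le i\le k\}+10\sigma_k\rho_k.\tag{6}$$

Estimate (4) shows that no lower bound is needed with this choice.

**Corollary 4.1** *Under Assumptions 1–3, if $\varepsilon_k=\Omega(\|\Psi_k(w_k)\|+\rho_k)$, as is the case for (6), then $w_{k+1}=w_k^+$ for all large $k$.*

*Proof* By (3), $\|F_k\|+\rho_{k+1}=O(\|\Psi_k(w_k)\|+\rho_k)=O(\varepsilon_k)$. Then (4) gives $\|\Psi_{k+1}(w_k^+)\|=O(\varepsilon_k^2)=o(\varepsilon_k)$. □

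*Remark 4.2* If every $\theta_k$ giving the correct inertia were allowed, assertion (i) would be false for $t>1$. Take $n=1$, $m=2$, $f=0$, $c(x)=(x,1)^\top$ and $w_0=(1,0,0)$. Choose $\sigma_k=\theta_k=1$, $a=\epsilon=\frac12$, $\zeta_k=2^{-k-2}$ and $\varepsilon_k=2^{-k}$. Then $\mathrm{In}(J_k)=(1,2,0)$. By induction, for every $k\ge1$ we have $\lambda_k=0$ and $w_k=w_{k-1}^+=(2^{-k},2^{-k},1)$, and (1) fails because $\|c_k\|\ge1>\frac{\sqrt2}2+\frac14$. Assumptions 1–3 hold, but the convergence is linear however fast $\rho_k$ decreases.

## 5 Conclusions

Under Assumptions 1–3, Algorithm 1 eventually takes exact Newton steps on the systems $F+\rho_{k+1}G=0$. Both assertions of the theorem of Armand and Tran follow from the second-order bound (4) on the residual of these steps. The corresponding bound in [4, Eq. (11)] leads only to an estimate of first order in $\rho_{k+1}$. This is why our condition $\rho_k^2=o(\varepsilon_k)$ no longer involves the order $t$.

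As in [4], the convergence of the primal-dual sequence is assumed. By the proof of Lemma 4.1, this excludes runs in which some iterate satisfies $\|c_k\|\le\epsilon$. The rate of convergence to an infeasible stationary point in such runs is not addressed here.
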